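# Markov vectors of Dirichlet processes obtained by normalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependent Dirichlet processes are often defined by normalizing gamma random measures with jointly independent increments. The vector of Leisen, Lijoi and Spanò is of this kind, and it is exchangeable but not Markov. We determine which vectors of this kind are Markov chains or Markov trees. All coordinates are assumed to have the same non-atomic base measure, and adjacent coordinates to be neither independent nor equal. The joint Lévy intensity is otherwise arbitrary. We show that every edge but at most one must carry a transition in which the weights are thinned, raised to a power $\kappa\in(0,1)$ and multiplied by Mittag-Leffler variables. Hence the stationary chains of length at least three form, up to time reversal, a single one-parameter family, and none of them is reversible or exchangeable. This family has an elementary Laplace exponent, correlation $\kappa^{|i-j|}$, and partition probabilities that are rational in the parameters for any number of samples.

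**Keywords and phrases:** Bayesian nonparametrics, completely random measure, Dirichlet process, Lukacs' theorem, Markov property, Mittag-Leffler distribution, partial exchangeability.

## 1. Introduction

A Bayesian nonparametric model for $n$ partially exchangeable samples is specified by the law of a vector $\tilde{\boldsymbol p}=(\tilde p_1,\dots,\tilde p_n)$ of random probability measures on a Polish space $\mathbb X$. Given $\tilde{\boldsymbol p}$, the observations are independent and those in the $j$th sample have distribution $\tilde p_j$. To make every $\tilde p_j$ a Dirichlet process, one can take a vector $\tilde{\boldsymbol\mu}$ of gamma completely random measures (CRMs) with jointly independent increments and set

$$
\tilde p_j=\tilde\mu_j/T_j,\qquad T_j=\tilde\mu_j(\mathbb X). \tag{1}
$$

We call such a $\tilde{\boldsymbol\mu}$ a *gamma vector*. Leisen, Lijoi and Spanò [8] constructed an exchangeable gamma vector with an explicit Laplace exponent. For $n=2$ they expressed the correlation and the partition probabilities of (1) as integrals of hypergeometric functions. Other gamma vectors arise by superposition [9] and as compound random measures [6], a class that contains the vector of [8].

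### 1.1. Markov dependence

It is remarked in [8] that the model is tractable although its dependence is not Markovian. This raises the question of whether a better choice of Lévy intensity would make $\tilde{\boldsymbol p}$ Markov. Such a choice would be useful whenever the samples are indexed by time or by the vertices of a tree.

Before normalization there is no difficulty. Engelke, Ivanovs and Thøstesen [4] characterize conditional independence of Lévy processes through the Lévy measure, and build Markov trees from bivariate models. Markov chains of Dirichlet processes are also known, for instance the Fleming–Viot process [5, 12] and the Poisson-based chains of [10]. The difficulty is to have the Markov property and the representation (1) together. Conditioning on $\tilde p_j$ leaves $T_j$ random, and $T_j$ may carry information from one neighbour of $j$ to another.

The closest earlier results known to us concern measure-valued branching processes. Birkner et al. [2] show that the normalized process can be time-changed into a Markov process essentially only for stable branching. For Neveu's branching process no time change is needed; see also [1]. Those results start from a continuous-time branching structure. Here no such structure is assumed, and we use only one conditional independence among three coordinates.

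### 1.2. Main results and outline of the paper

Throughout, the coordinates of $\tilde{\boldsymbol\mu}$ have a common base measure $H=cP_0$, where $c>0$ and $P_0$ is a non-atomic probability measure. Two coordinates of $\tilde{\boldsymbol p}$ form a *nondegenerate* pair if they are neither independent nor almost surely equal.

The example at the centre of the paper is the transition

$$
\sum_r w_r\delta_{x_r}\ \longmapsto\ \frac{\sum_r W_r\,w_r^{\kappa}\,\delta_{x_r}}{\sum_r W_r\,w_r^{\kappa}},\qquad 0<\kappa<1. \tag{2}
$$

The $W_r$ are independent. Each is zero with probability $1-\kappa$, and otherwise has the Mittag-Leffler distribution of index $\kappa$. Although (2) deletes atoms and creates none, it preserves the law of the Dirichlet process. Its iteration gives a stationary Markov chain of the form (1), which we call the *Mittag-Leffler chain*. Its Laplace exponent is

$$
\psi_{\kappa,n}(\boldsymbol\lambda)=(1-\kappa)\sum_{j=1}^{n-1}\log a_j+\log a_n,\qquad a_1=1+\lambda_1,\quad a_{j+1}=a_j^{\kappa}+\lambda_{j+1}. \tag{3}
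$$

For every $c$, and every $A$ with $0<P_0(A)<1$, it satisfies

$$
\operatorname{corr}(\tilde p_i(A),\tilde p_j(A))=\kappa^{|i-j|}. \tag{4}
$$

Its partition probabilities are finite sums of rational functions of $(c,\kappa)$, for every $n$.

The main result is that there are no other examples. Suppose (1) is Markov on a tree and adjacent pairs are nondegenerate. Then one edge may carry an arbitrary gamma pair, and every other edge carries a transition (2) directed away from that edge. In particular, for $n\ge3$ the only nondegenerate stationary chains are the Mittag-Leffler chains and their reversals.

This shows how far the construction of [8] can be improved. If exchangeability is given up, one can have the Markov property, any lag-one correlation in $(0,1)$, and formulas without integrals. If exchangeability, or even reversibility, is kept, then no Lévy intensity gives a nondegenerate Markov chain of length three or more.

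The identities behind the example are classical. The invariance under (2) rests on the factorization of an exponential variable in [17]. The reversed transition rests on Proposition 21 of Pitman and Yor [15], and is closely related to the coagulation formula of [13]. Before normalization, the reversed chain is an exponentially tilted form of Neveu's process with immigration. The classification, and the characterization of Lukacs type on which it depends, are new to our knowledge.

Section 2 collects facts on gamma vectors, and Section 3 constructs the example. Section 4 characterizes it by an independence property. Section 5 classifies Markov vectors. Section 6 computes correlations and partition probabilities.

## 2. Normalized gamma vectors

Let $\mathscr X$ be the Borel $\sigma$-algebra of $\mathbb X$. A *gamma vector* with base measure $H$ is a vector

$$
\tilde{\boldsymbol\mu}=\sum_r (J_{r,1},\dots,J_{r,n})\,\delta_{X_r},
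$$

where the points $(J_{r,1},\dots,J_{r,n},X_r)$ form a Poisson process on $([0,\infty)^n\setminus\{\boldsymbol 0\})\times\mathbb X$ whose intensity $\nu$ satisfies

$$
\nu(\{y_j\in B\}\times A)=H(A)\int_B s^{-1}e^{-s}\,ds
$$

for all $j$, all $A\in\mathscr X$ and all Borel $B\subset(0,\infty)$. The intensity need not be a product measure or have a density, and it may charge the faces of the orthant. We use the following standard facts.

* The restrictions of $\tilde{\boldsymbol\mu}$ to disjoint sets are independent. Hence its law is determined by the laws of the vectors $\tilde{\boldsymbol\mu}(A)$.
* Subvectors are gamma vectors. The restriction to a set $D$ with $H(D)>0$ is a gamma vector with base measure $H(\cdot\cap D)$.
* Each $\tilde p_j$ is a Dirichlet process with base measure $H$. It is independent of $T_j$, which has the gamma law $\mathrm{Ga}(c)$ with shape $c$ and unit scale.
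* Covariances satisfy

$$
\operatorname{Cov}(\tilde\mu_i(A),\tilde\mu_j(A))=\int y_iy_j\mathbb 1_A(x)\,\nu(d\boldsymbol y,dx)\in[0,H(A)]. \tag{5}
$$

We write $\mathrm i$ for the imaginary unit. The first lemma shows that normalization loses no information about the law. Its proof follows the three-variable argument of Kotlarski [7].

**Lemma 1.** *Two gamma vectors with base measure $H$ have the same law if their normalizations have the same law.*

*Proof.* Take a partition $A_1,A_2,A_3$ of $\mathbb X$ into sets of positive $H$-measure. For $\boldsymbol\theta\in\mathbb R^n$ put
$$\chi_k(\boldsymbol\theta)=\mathbb E\prod_j\tilde\mu_j(A_k)^{\mathrm i\theta_j},$$
and define $\chi'_k$ in the same way for the second vector. The product $\chi_1(\boldsymbol\theta)\chi_2(\boldsymbol\theta')\chi_3(-\boldsymbol\theta-\boldsymbol\theta')$ is the expectation of a function of $\tilde{\boldsymbol p}$. Near the origin the ratios $r_k=\chi_k/\chi'_k$ are therefore well defined and satisfy
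$$r_1(\boldsymbol\theta)\,r_2(\boldsymbol\theta')\,r_3(-\boldsymbol\theta-\boldsymbol\theta')=1.$$
Setting each argument to zero in turn gives $r_1(\boldsymbol\theta)=r_2(\boldsymbol\theta)=1/r_3(-\boldsymbol\theta)$. Hence $r_1(\boldsymbol\theta+\boldsymbol\theta')=r_1(\boldsymbol\theta)r_1(\boldsymbol\theta')$ near the origin.

The marginals of the two vectors agree, so $r_1=1$ on the coordinate axes. It follows that $r_1=1$ near the origin. The logarithm of a gamma variable has finite exponential moments of small order, so $\chi_1$ and $\chi_1'$ are real analytic and agree everywhere. Since $H$ is non-atomic, $A_1$ can be any set with $0<H(A_1)<c$. Independence of the increments completes the proof. □

## 3. A Mittag-Leffler vector of Dirichlet processes

For $\kappa\in[0,1]$ define

$$
\psi_\kappa(\lambda,\lambda')=\log(1+\lambda)+\log\Big(1+\frac{\lambda'}{(1+\lambda)^{\kappa}}\Big).
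$$

Given two coordinates of a gamma vector, we write $i\to_\kappa j$ if

$$
\mathbb E\big[e^{-\lambda\tilde\mu_i(A)-\lambda'\tilde\mu_j(A)}\big]=e^{-H(A)\psi_\kappa(\lambda,\lambda')}\qquad\text{for all } A\in\mathscr X,\ \lambda,\lambda'\ge0. \tag{6}
$$

We write $i\to j$ if this holds for some $\kappa\in[0,1]$. The case $\kappa=0$ is independence and the case $\kappa=1$ is equality. Differentiating (6) gives

$$
\operatorname{Cov}(\tilde\mu_i(A),\tilde\mu_j(A))=\kappa H(A). \tag{7}
$$

Now fix $\kappa\in(0,1)$. Let $S$ be positive stable with $\mathbb Ee^{-\lambda S}=e^{-\lambda^\kappa}$. Then $S^{-\kappa}$ has the Mittag-Leffler distribution, with $\mathbb ES^{-\kappa z}=\Gamma(1+z)/\Gamma(1+\kappa z)$ for $z>-1$; see [14]. Put $W=\varepsilon S^{-\kappa}$, where $\varepsilon$ is an independent Bernoulli variable with mean $\kappa$. Then

$$
\mathbb EW^z=\frac{\Gamma(z)}{\Gamma(\kappa z)},\qquad z>0.
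$$

**Lemma 2.** *For $u>0$ and measurable $\varphi\ge0$ with $\varphi(0)=0$,*

$$
\int_0^\infty \mathbb E[\varphi(Ws^\kappa)]\,\frac{e^{-us}}{s}\,ds=\int_0^\infty\varphi(y)\,\frac{e^{-u^\kappa y}}{y}\,dy .
$$

*Proof.* Each side is the integral of $\varphi$ against a measure on $(0,\infty)$. For $\varphi(y)=y^z$ with $z>0$, both sides equal $\Gamma(z)u^{-\kappa z}$. Measures with the same finite Mellin transform on an interval coincide. □

Let $(\tilde\mu_1,\dots,\tilde\mu_m)$ be a gamma vector, and let the $W_r$ be independent copies of $W$, independent of this vector. Its *$\kappa$-extension at $i$* is obtained by appending

$$
\tilde\mu_{m+1}=\sum_r W_r\,J_{r,i}^{\kappa}\,\delta_{X_r}.
$$

Denote by $K_\kappa$ the transition kernel described by (2).

**Proposition 1.** *The $\kappa$-extension at $i$ is a gamma vector with base measure $H$, and $i\to_\kappa m+1$. Given $(\tilde\mu_1,\dots,\tilde\mu_m)$, the law of $\tilde p_{m+1}$ is $K_\kappa(\tilde p_i,\cdot)$. Almost surely, the atoms of $\tilde p_{m+1}$ form a proper subset of those of $\tilde p_i$.*

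*Proof.* By the marking theorem, the enlarged points form a Poisson process. Lemma 2 with $u=1$ shows that the new marginal intensity is $y^{-1}e^{-y}dy\,H(dx)$. The Laplace exponent of $(\tilde\mu_i,\tilde\mu_{m+1})$ is

$$
\int_0^\infty(1-e^{-\lambda s})\frac{e^{-s}}s\,ds+\int_0^\infty\mathbb E\big[1-e^{-\lambda'Ws^\kappa}\big]\frac{e^{-(1+\lambda)s}}s\,ds .
$$

This equals $\psi_\kappa(\lambda,\lambda')$ by Lemma 2 with $u=1+\lambda$.

Next, $J_{r,i}=T_i\,\tilde p_i(\{X_r\})$, and the factor $T_i^\kappa$ cancels on normalization. This gives the conditional law. It also shows that the denominator in (2) is almost surely positive and finite for almost every realization of the Dirichlet process. Finally, each of the infinitely many atoms of $\tilde p_i$ is deleted independently with probability $1-\kappa$. □

The *Mittag-Leffler chain* starts from a gamma CRM $\tilde\mu_1$ and obtains $\tilde\mu_{j+1}$ by $\kappa$-extension at $j$. By Proposition 1, its normalization is a stationary Markov chain of Dirichlet processes with kernel $K_\kappa$.

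**Proposition 2.** *For the Mittag-Leffler chain, $\mathbb Ee^{-\langle\boldsymbol\lambda,\tilde{\boldsymbol\mu}(A)\rangle}=e^{-H(A)\psi_{\kappa,n}(\boldsymbol\lambda)}$ for all $\boldsymbol\lambda\in[0,\infty)^n$, with $\psi_{\kappa,n}$ as in (3).*

*Proof.* Let $y_1=s$ and $y_{j+1}=W_jy_j^\kappa$, and put

$$
I_n(u;\lambda_1,\dots,\lambda_n)=\int_0^\infty\mathbb E\big[1-e^{-\sum_j\lambda_jy_j}\big]\frac{e^{-us}}s\,ds,\qquad I_0=0 .
$$

The Laplace exponent is $I_n(1;\boldsymbol\lambda)$. Split the bracket as $(1-e^{-\lambda_1s})+e^{-\lambda_1s}(1-e^{-\sum_{j\ge2}\lambda_jy_j})$ and apply Lemma 2 to the second term. This gives

$$
I_n(u;\lambda_1,\dots,\lambda_n)=\log\frac{u+\lambda_1}{u}+I_{n-1}\big((u+\lambda_1)^\kappa;\lambda_2,\dots,\lambda_n\big).
$$

Iterating from $u=1$ yields $\log a_1+\sum_{j<n}\log(a_{j+1}/a_j^\kappa)$, which is (3). □

## 4. Connection with Lukacs' theorem

Lukacs [11] characterized the gamma law by the independence of sums and ratios. In the multivariate version of Bobecka and Wesołowski [3], the whole vector of sums is independent of the vector of ratios, and only independent or proportional components can occur. We require independence of just one of the totals. This admits a family of solutions connecting the two extremes.

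**Proposition 3.** *For a gamma vector $(\tilde\mu_1,\tilde\mu_2)$, the total mass $T_1$ is independent of $(\tilde p_1,\tilde p_2)$ if and only if $1\to2$.*

*Proof.* Suppose $1\to_\kappa2$. For $\kappa\in\{0,1\}$ the independence is clear. Otherwise, by Proposition 1, the conditional law of $\tilde p_2$ given $(T_1,\tilde p_1)$ does not involve $T_1$. Since $T_1$ is independent of $\tilde p_1$, the claim follows.

Conversely, suppose that $T_1$ is independent of $(\tilde p_1,\tilde p_2)$. Take a partition $A_1,A_2,A_3$ with $\alpha_k=H(A_k)>0$. Put $U_k=\tilde\mu_1(A_k)$, $V_k=\tilde\mu_2(A_k)$ and $w_k=\tilde p_1(A_k)$. For $u>0$ and $\theta\in\mathbb R$ define

$$
\Phi_k(u,\theta)=u^{\alpha_k}\,\mathbb E\big[e^{-(u-1)U_k}V_k^{\mathrm i\theta}\big].
$$

This is the characteristic function of $\log V_k$ under the probability measure with density $u^{\alpha_k}e^{-(u-1)U_k}$.

If $\theta_1+\theta_2+\theta_3=0$, then $Z=\prod_kV_k^{\mathrm i\theta_k}$ is a function of $\tilde p_2$. Using independence of the increments, and then integrating out $T_1\sim\mathrm{Ga}(c)$, we get

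$$
\prod_k\Phi_k(u_k,\theta_k)
=\prod_ku_k^{\alpha_k}\;\mathbb E\big[Ze^{-T_1\sum_k(u_k-1)w_k}\big]
=\prod_ku_k^{\alpha_k}\;\mathbb E\Big[Z\Big(\sum_ku_kw_k\Big)^{-c}\Big].
$$

Since $\sum_k\alpha_k=c$, the last expression is homogeneous of degree zero in $(u_1,u_2,u_3)$. Moreover $\Phi_k(1,\theta)=\Gamma(\alpha_k+\mathrm i\theta)/\Gamma(\alpha_k)$ never vanishes. Thus the functions $R_k(u,\theta)=\Phi_k(u,\theta)/\Phi_k(1,\theta)$ satisfy

$$
\prod_kR_k(tu_k,\theta_k)=\prod_kR_k(u_k,\theta_k)\qquad\text{for } t,u_k>0,\quad \sum_k\theta_k=0. \tag{8}
$$

Also $R_k(u,0)=R_k(1,\theta)=1$. Taking all $u_k=1$ in (8) gives

$$
R_1(t,\theta)\,R_2(t,\theta')\,R_3(t,-\theta-\theta')=1 .
$$

As in Lemma 1, this implies $R_1=R_2$. By symmetry all three functions equal a single function $R$, and $R(t,\theta+\theta')=R(t,\theta)R(t,\theta')$. Since $R(t,\cdot)$ is continuous and $R(t,-\theta)=\overline{R(t,\theta)}$, we have $R(t,\theta)=e^{-\mathrm i\theta\beta(t)}$ for a real number $\beta(t)$. The function $\beta$ is measurable, being the limit of $\mathrm im\{R(t,1/m)-1\}$ as $m\to\infty$.

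Now apply (8) with $(u_1,u_2,u_3)=(u,1,1)$ and $(\theta_1,\theta_2,\theta_3)=(\theta,-\theta,0)$. This gives $\beta(tu)=\beta(t)+\beta(u)$. Hence $\beta(u)=\kappa\log u$ for some real $\kappa$.

Under the tilted measure, $V_k$ is therefore distributed as $u^{-\kappa}$ times a $\mathrm{Ga}(\alpha_k)$ variable. Taking $u=1+\lambda$ gives

$$
\mathbb E\,e^{-\lambda U_k-\lambda'V_k}=(1+\lambda)^{-\alpha_k}\big(1+\lambda'(1+\lambda)^{-\kappa}\big)^{-\alpha_k}.
$$

Differentiating and summing over $k$ gives $\operatorname{Cov}(T_1,T_2)=c\kappa$. Hence $\kappa$ does not depend on the partition, and $\kappa\in[0,1]$ by (5). Every set $A$ with $0<H(A)<c$ belongs to such a partition, so (6) follows. □

## 5. The Markov property

Let $\mathcal T$ be a tree with vertices $1,\dots,n$. We say that $\tilde{\boldsymbol p}$ is *Markov on $\mathcal T$* if, for every vertex $v$, the subvectors indexed by the components of $\mathcal T\setminus\{v\}$ are conditionally independent given $\tilde p_v$. For a path this is the usual Markov property. The main result of the paper is the following.

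**Proposition 4.** *Let $\tilde{\boldsymbol\mu}$ be a gamma vector with non-atomic base measure $H$ and $n\ge3$. Suppose that $(\tilde p_i,\tilde p_j)$ is nondegenerate for every edge $\{i,j\}$ of $\mathcal T$. Then the following are equivalent.*

*(i) $\tilde{\boldsymbol p}$ is Markov on $\mathcal T$.*

*(ii) There is an edge $\{r,r'\}$ such that $\tilde{\boldsymbol\mu}$ has the law of a vector built from $(\tilde\mu_r,\tilde\mu_{r'})$ by successive extensions along the other edges $e$, moving away from $\{r,r'\}$, with parameters $\kappa_e\in(0,1)$.*

*Any gamma pair and any parameters in (ii) produce a normalized vector that is Markov on $\mathcal T$.*

We first prove a lemma showing that a gamma-distributed scale cannot affect two quantities without making some of their rescaled versions correlated. We then treat three coordinates, and finally pass to trees.

**Lemma 3.** *Let $T\sim\mathrm{Ga}(c)$, and let $F,G$ be bounded real Borel functions on $(0,\infty)$. Suppose that*
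$$\operatorname{Cov}(F(wT),G(w'T))=0$$
*for almost all $(w,w')$ in the triangle $w,w'>0$, $w+w'<1$. Then $F$ or $G$ is almost everywhere constant.*

*Proof.* Denote the covariance by $C(w,w')$. It is continuous, because $F$ and $G$ are bounded, $\log T$ has a bounded density, and translations are continuous in $L^1_{\rm loc}$. Hence $C$ vanishes on the whole triangle.

For bounded $b$, the function
$$\rho\mapsto\mathbb E\,b(\rho T)=\frac{\rho^{-c}}{\Gamma(c)}\int_0^\infty b(t)\,t^{c-1}e^{-t/\rho}\,dt$$
is real analytic on $(0,\infty)$. So $\rho\mapsto C(\rho w,\rho w')$ is analytic, and it vanishes for small $\rho$. Therefore $C=0$ on $(0,\infty)^2$.

Put $f(x)=F(e^x)$ and $g(x)=G(e^x)$. Let $m$ be the law of $(-\log T,-\log T)$ minus the product of its marginals. The identity $C=0$ says that $(f\otimes g)*m=0$. The Fourier transform of $m$ is

$$
\hat m(\xi,\eta)=\phi(\xi+\eta)-\phi(\xi)\phi(\eta),\qquad \phi(\xi)=\Gamma(c+\mathrm i\xi)/\Gamma(c).
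$$

It is smooth with bounded derivatives, since $\log T$ has moments of all orders. Thus $\hat m\cdot(\hat f\otimes\hat g)=0$ in the sense of tempered distributions. It follows that $\hat m$ vanishes on $\operatorname{supp}\hat f\times\operatorname{supp}\hat g$.

A bounded function whose Fourier transform is supported in $\{0\}$ is almost everywhere a polynomial, hence constant. So if neither $F$ nor $G$ is constant, there are nonzero $\xi\in\operatorname{supp}\hat f$ and $\eta\in\operatorname{supp}\hat g$. As $g$ is real, $-\eta\in\operatorname{supp}\hat g$ too. Consequently

$$
|\phi(\xi+\eta)|=|\phi(\xi)|\,|\phi(\eta)|=|\phi(\xi-\eta)| .
$$

But $|\phi(x)|^2=\prod_{k\ge0}\{1+x^2/(c+k)^2\}^{-1}$ is strictly decreasing in $|x|$, and $|\xi+\eta|\ne|\xi-\eta|$. This is a contradiction. □

**Proposition 5.** *Let $(\tilde\mu_1,\tilde\mu_2,\tilde\mu_3)$ be a gamma vector with non-atomic base measure $H$. If $\tilde p_1$ and $\tilde p_3$ are conditionally independent given $\tilde p_2$, then $2\to1$ or $2\to3$.*

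*Proof.* For $H(D)>0$ put $\tilde p_j^D=\tilde p_j(\cdot\cap D)/\tilde p_j(D)$. For $j\in\{1,3\}$, call $D$ *$j$-good* if $\tilde\mu_2(D)$ is independent of $(\tilde p_2^D,\tilde p_j^D)$. Apply Proposition 3 to the restriction of the vector to $D$. It shows that $D$ is $j$-good exactly when, for some $\kappa\in[0,1]$, the pair $(\tilde\mu_2,\tilde\mu_j)$ satisfies (6) for all $A\subset D$.

*Step 1. If $D,D',D''$ is a partition of $\mathbb X$ into sets of positive measure, then $D$ is 1-good or $D'$ is 3-good.*

Write
$$T=T_2,\quad w=\tilde p_2(D),\quad w'=\tilde p_2(D'),\quad \zeta=\tilde p_2^D,\quad \zeta'=\tilde p_2^{D'}.$$
The four elements $T$, $(w,w')$, $\zeta$, $\zeta'$ are independent. The pair $(w,w')$ has a positive density on the triangle of Lemma 3.

Let $f$ be a bounded real function of $(\zeta,\tilde p_1^D)$, and let $g$ be a bounded real function of $(\zeta',\tilde p_3^{D'})$. Choose bounded measurable versions

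$$
F^*(s,z)=\mathbb E[f\mid\tilde\mu_2(D)=s,\ \zeta=z],\qquad G^*(s,z)=\mathbb E[g\mid\tilde\mu_2(D')=s,\ \zeta'=z].
$$

The restrictions of $\tilde{\boldsymbol\mu}$ to $D$, $D'$ and $D''$ are independent. Hence, given $\tilde\mu_2$, the variables $f$ and $g$ are independent, with means $F^*(wT,\zeta)$ and $G^*(w'T,\zeta')$.

By hypothesis, $\mathbb E[fg\mid\tilde p_2]=\mathbb E[f\mid\tilde p_2]\,\mathbb E[g\mid\tilde p_2]$. Let $\gamma$ denote the law of $T$, and recall that $T$ is independent of $\tilde p_2$. The hypothesis then reads

$$
\int F^*(wt,\zeta)\,G^*(w't,\zeta')\,\gamma(dt)=\int F^*(wt,\zeta)\,\gamma(dt)\int G^*(w't,\zeta')\,\gamma(dt)\quad\text{a.s.}
$$

Integrate out the independent elements $\zeta$ and $\zeta'$. The functions $F(s)=\mathbb EF^*(s,\zeta)$ and $G(s)=\mathbb EG^*(s,\zeta')$ then satisfy the assumption of Lemma 3, so one of them is almost everywhere constant.

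Since $\tilde\mu_2(D)$ is independent of $\zeta$, the function $F$ is a version of $\mathbb E[f\mid\tilde\mu_2(D)=s]$. If $D$ is not 1-good, $f$ can therefore be chosen so that $F$ is not almost everywhere constant. The same holds for $g$ and $G$ if $D'$ is not 3-good. This proves Step 1.

*Step 2. Passage to the whole space.*

Suppose that neither $2\to1$ nor $2\to3$. For $j=1,3$ put
$$C_j(E)=\operatorname{Cov}(\tilde\mu_2(E),\tilde\mu_j(E)),\qquad \kappa_j=C_j(\mathbb X)/c\in[0,1].$$
Since $2\to_{\kappa_j}j$ fails, there are $A_j\in\mathscr X$ and $\lambda_j,\lambda_j'\ge0$ such that the set function

$$
\Delta_j(E)=-\log\mathbb E\,e^{-\lambda_j\tilde\mu_2(E\cap A_j)-\lambda_j'\tilde\mu_j(E\cap A_j)}-H(E\cap A_j)\,\psi_{\kappa_j}(\lambda_j,\lambda_j')
$$

has $\Delta_j(\mathbb X)\neq0$.

By (5) and the Lévy–Khintchine formula, $H,C_1,C_3,\Delta_1,\Delta_3$ are finite signed measures, absolutely continuous with respect to $H$. In particular they are non-atomic. Lyapunov's theorem [16, Theorem 5.5] states that the range of a finite family of non-atomic real measures is convex. Applying it twice gives a partition $D,D',D''$ in which each set receives one third of the total mass of each of the five measures.

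If $D$ were 1-good with parameter $\kappa$, then (7) would give $\kappa=C_1(D)/H(D)=\kappa_1$. This would force $\Delta_1(D)=0$, whereas $\Delta_1(D)=\Delta_1(\mathbb X)/3\ne0$. So $D$ is not 1-good. In the same way, $D'$ is not 3-good. This contradicts Step 1. □

*Proof of Proposition 4.* Consider a vector built as in (ii). By Proposition 1, the law of its normalization is the law of $(\tilde p_r,\tilde p_{r'})$ followed by the kernels $K_{\kappa_e}$ along the other edges. Such a law is Markov on $\mathcal T$. This proves that (ii) implies (i), and also the last assertion.

Assume (i). Say that the edge $\{i,j\}$ *leaves* $i$ if $i\to j$. By nondegeneracy the parameter then lies in $(0,1)$, so the atoms of $\tilde p_j$ form a proper subset of those of $\tilde p_i$. Hence no edge leaves both of its endpoints. By Proposition 5, at each vertex at most one incident edge fails to leave that vertex.

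Suppose that $\{i,j\}$ does not leave $j$. Then every other edge $\{j,k\}$ leaves $j$, and therefore does not leave $k$. By induction, all the edges beyond $j$ are directed away from $\{i,j\}$.

If some edge leaves neither endpoint, take it as $\{r,r'\}$. Otherwise each of the $n-1$ edges fails to leave exactly one vertex. Some vertex $r$ is then left by all its edges, and we take any neighbour as $r'$. In both cases the preceding induction shows that all the other edges are directed away from $\{r,r'\}$.

Build the vector in (ii) with the parameters of these edges. Its normalization is Markov on $\mathcal T$, and has the same law as $\tilde{\boldsymbol p}$ on every edge. A law that is Markov on a tree is determined by its edge marginals, as one sees by removing leaves one at a time. The two normalized vectors thus have the same law, and Lemma 1 gives (ii). □

**Corollary 1.** *Let $\tilde{\boldsymbol\mu}$ be a gamma vector with non-atomic base measure $H$ and $n\ge3$. Suppose that $\tilde{\boldsymbol p}$ is a stationary Markov chain and that $(\tilde p_1,\tilde p_2)$ is nondegenerate. Then $(\tilde\mu_1,\dots,\tilde\mu_n)$ or $(\tilde\mu_n,\dots,\tilde\mu_1)$ is distributed as the Mittag-Leffler chain for some $\kappa\in(0,1)$.*

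*Proof.* By Proposition 5 and nondegeneracy, $2\to_\kappa3$ or $2\to_\kappa1$ for some $\kappa\in(0,1)$. By stationarity, $\tilde{\boldsymbol p}$ has kernel $K_\kappa$ forwards in the first case and backwards in the second. Lemma 1 completes the proof. □

**Corollary 2.** *Let $(\tilde\mu_1,\tilde\mu_2,\tilde\mu_3)$ be a gamma vector with non-atomic base measure $H$. Suppose that each of the pairs $(\tilde p_1,\tilde p_2)$ and $(\tilde p_2,\tilde p_3)$ is nondegenerate, and has a law invariant under exchange of its two coordinates. Then $(\tilde p_1,\tilde p_2,\tilde p_3)$ is not a Markov chain.*

*Proof.* Otherwise, by Propositions 5 and 1, the atoms of $\tilde p_1$ or of $\tilde p_3$ would almost surely form a proper subset of those of $\tilde p_2$. This is incompatible with the symmetry of that pair. □

Corollary 2 covers the vector of [8] and every other nondegenerate exchangeable gamma vector with $n\ge3$. It also applies in the opposite direction. The stationary Fleming–Viot process with parent-independent mutation is reversible and Markov, with Dirichlet marginals and nondegenerate pairs [5, 12]. For a non-atomic base measure, its law at three distinct times therefore cannot be of the form (1).

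## 6. The dependence structure of the chain

In this section $\tilde{\boldsymbol p}$ is the normalized Mittag-Leffler chain with parameter $\kappa\in(0,1)$. Computations are easiest for the reversed chain.

We use Proposition 21 of [15] in the following form. Let $\tau$ be a subordinator with Laplace exponent $(1+\lambda)^\kappa-1$, and let $Q\sim\mathrm{Ga}(c)$ be independent of $\tau$. Then $\tau(Q)\sim\mathrm{Ga}(c\kappa)$. The ranked jumps of $\tau$ on $[0,Q]$, divided by $\tau(Q)$, are independent of $\tau(Q)$ and have the Poisson–Dirichlet law $\mathrm{PD}(\kappa,c\kappa)$.

**Lemma 4.** *Given $\tilde p_{j+1},\dots,\tilde p_n$, the measure $\tilde p_j$ is distributed as*

$$
B\sum_{l\ge1}\pi_l\,\delta_{Z_l}+(1-B)\,\hat p . \tag{9}
$$

*Here $B\sim\mathrm{Beta}(c\kappa,c(1-\kappa))$, $(\pi_l)\sim\mathrm{PD}(\kappa,c\kappa)$, the $Z_l$ are i.i.d. from $\tilde p_{j+1}$, and $\hat p$ is a Dirichlet process with base measure $(1-\kappa)H$. These four elements are conditionally independent.*

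*Proof.* By stationarity and the Markov property, it suffices to treat $(\tilde p_1,\tilde p_2)$. Let $p$ be a Dirichlet process with base measure $H$, independent of $(\tau,Q)$. Then $\mu=Qp$ is a gamma CRM. Place the jumps of $\tau$ on $[0,Q]$ at points drawn independently from $p$, and call the resulting measure $\eta$. Given $\mu$, the measure $\eta$ has independent increments and

$$
\mathbb E[e^{-\lambda\eta(A)}\mid\mu]=\exp\{-\mu(A)[(1+\lambda)^\kappa-1]\}.
$$

Let $\eta'$ be an independent gamma CRM with base measure $(1-\kappa)H$. The pair $(\eta+\eta',\mu)$ has independent increments, and its Laplace exponent is

$$
(1-\kappa)\log(1+\lambda)+\log\big((1+\lambda)^\kappa+\lambda'\big)=\psi_\kappa(\lambda,\lambda').
$$

It therefore has the law of $(\tilde\mu_1,\tilde\mu_2)$. By the quoted result, normalizing $\eta+\eta'$ gives (9), with $B=\tau(Q)/\{\tau(Q)+\eta'(\mathbb X)\}$. □

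### 6.1. Correlations

**Proposition 6.** *For all $i,j$ and all $A,A'\in\mathscr X$,*

$$
\operatorname{Cov}(\tilde p_i(A),\tilde p_j(A'))=\kappa^{|i-j|}\,\frac{P_0(A\cap A')-P_0(A)P_0(A')}{c+1}.
$$

*In particular, (4) holds.*

*Proof.* Lemma 4 gives $\mathbb E[\tilde p_j\mid\tilde p_{j+1},\dots,\tilde p_n]=\kappa\tilde p_{j+1}+(1-\kappa)P_0$. For $i\le j$ it follows that $\mathbb E[\tilde p_i-P_0\mid\tilde p_j]=\kappa^{j-i}(\tilde p_j-P_0)$. The claim now follows from the covariance formula for a single Dirichlet process. □

### 6.2. Partition probabilities

Draw samples of sizes $q_1,\dots,q_m$ from $\tilde p_1,\dots,\tilde p_m$. Fix a partition of all the observations into $k$ blocks, with $n_{h,j}$ members of sample $j$ in block $h$, and put $\boldsymbol n_j=(n_{1,j},\dots,n_{k,j})$. Let $\Pi^{(m)}(\boldsymbol n_1,\dots,\boldsymbol n_m)$ be the probability that the ties among the observations generate this partition. Empty blocks in the argument are ignored, and the empty partition has probability one.

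Write $(x)_q$ for the rising factorial. For $m=1$, Ewens' formula gives
$$\Pi^{(1)}(\boldsymbol n_1)=\frac{c^k}{(c)_{q_1}}\prod_h(n_{h,1}-1)!\,.$$
For the general case we need the generalized factorial coefficients

$$
\mathscr C(q,\ell)=\sum\ \prod_{l=1}^{\ell}\kappa\,(1-\kappa)_{t_l-1}.
$$

The sum runs over the partitions of $\{1,\dots,q\}$ into $\ell$ nonempty sets, whose sizes are $t_1,\dots,t_\ell$. Thus $\mathscr C(0,0)=1$, and $\mathscr C(q,0)=0$ for $q\geq1$.

Put $\omega_h(\ell)=\mathscr C(n_{h,1},\ell)$, with one exception: if block $h$ contains only members of the first sample, put $\omega_h(0)=c(1-\kappa)(n_{h,1}-1)!$.

**Proposition 7.** *For every $m\ge2$,*

$$
\Pi^{(m)}(\boldsymbol n_1,\dots,\boldsymbol n_m)=\sum_{\boldsymbol\ell}\frac{(c)_{\ell_1+\dots+\ell_k}}{(c)_{q_1}}\Big\{\prod_{h=1}^k\omega_h(\ell_h)\Big\}\,\Pi^{(m-1)}(\boldsymbol n_2+\boldsymbol\ell,\boldsymbol n_3,\dots,\boldsymbol n_m),
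$$

*where the sum is over the integers $0\le\ell_h\le n_{h,1}$. In particular, $\Pi^{(m)}$ is a rational function of $(c,\kappa)$.*

*Proof.* Represent $\tilde p_1$ as in (9). Each observation in the first sample either comes from $\hat p$ or selects an index $l$. Call a set of observations selecting the same index a *table*.

The probability that a specified set of $q'$ observations selects indices, and the rest come from $\hat p$, is
$$\frac{(c\kappa)_{q'}\,(c(1-\kappa))_{q_1-q'}}{(c)_{q_1}}.$$
Given this event, the sampling formulas of Pitman and Ewens [14] apply independently to the two groups. A specified arrangement of the first group into tables of sizes $t_1,\dots,t_L$, and of the second into classes of ties of sizes $s_1,\dots,s_{L'}$, has probability

$$
\frac{(c)_L}{(c\kappa)_{q'}}\prod_{l=1}^L\kappa(1-\kappa)_{t_l-1}\ \times\ \frac{\prod_{l=1}^{L'}c(1-\kappa)(s_l-1)!}{(c(1-\kappa))_{q_1-q'}} .
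$$

On multiplication, the factors $(c\kappa)_{q'}$ and $(c(1-\kappa))_{q_1-q'}$ cancel.

Since $P_0$ is non-atomic, values drawn from $\hat p$ almost surely differ from all the atoms of $\tilde p_2,\dots,\tilde p_m$. So there are two possibilities for block $h$. It may come entirely from $\hat p$, which can happen only if it lies within the first sample. Otherwise its members from the first sample form $\ell_h$ tables. Summing over the arrangements within each block gives the factor $\omega_h(\ell_h)$.

The values attached to the tables are i.i.d. from $\tilde p_2$, so they act as additional members of the second sample. By stationarity, the probability that the enlarged samples have the required ties is $\Pi^{(m-1)}(\boldsymbol n_2+\boldsymbol\ell,\boldsymbol n_3,\dots,\boldsymbol n_m)$. Summing over $\boldsymbol\ell$ proves the recursion, and rationality follows by induction on $m$. □
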